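\documentclass[11pt]{article}

\usepackage{amsthm, amsmath, amsfonts, amssymb}
\usepackage{booktabs}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\mean}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\berndist}{\textsf{Bern}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\var}{\operatorname{Var}}

\newcounter{line}
\newcommand{\gk}{\arabic{line})\stepcounter{line}}
\newenvironment{pseudocode}[1]
  {\par\vspace*{9pt}\setcounter{line}{1}
   \begin{tabular}{rp{0.78\textwidth}}
   \toprule \multicolumn{2}{l}{\textbf{#1}} \\ \midrule}
  {\bottomrule \end{tabular}\par\vspace*{9pt}}

\begin{document}

\title{Recycling rejected samples at nearly optimal cost}
\author{Claude}
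\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Acceptance/rejection draws from a reweighted product distribution by flipping
$n$ coins and starting over after each rejection. Popping algorithms and Partial
Rejection Sampling do better by recycling part of a rejected proposal. Local
correctness shows when such a method is exact, but not how much any such method
can save. We answer that question, up to a logarithm, for every weight function.
Consider algorithms that learn about the coins only by flipping them, and let
$\chi$ be the largest eigenvalue of the covariance matrix of the target. Every
exact algorithm needs at least $4\chi$ proposals on average. For biases bounded
away from 0 and 1, one exact algorithm needs only $O((1+\chi^*)\log n)$
proposals, where $\chi^*$ is the largest value of $\chi$ at nearby biases.
Neither the logarithm nor the neighborhood can be dropped. In this sense spectral
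independence is both necessary and sufficient for efficient recycling. A second
algorithm, eight lines long, uses $O(n)$ proposals however small the acceptance
probability is. For every ferromagnetic Ising model, at every temperature, the
optimal cost is the susceptibility up to a factor of $\log n$. For the bases of
any matroid it is $O(\log n)$. These bounds count coin flips, not arithmetic.
\end{abstract}

\section{Introduction}

Many distributions that are hard to sample are product distributions that have
been conditioned or reweighted. Examples include satisfying assignments,
independent sets, sink-free orientations, bases of a matroid, and the Ising
model.

\begin{definition}
Let $n\ge 2$, and let $w:\{0,1\}^n\to[0,1]$ be a \emph{weight function} whose
support $\Omega$ is nonempty. For a vector of \emph{biases} $p\in(0,1)^n$, set
\[
p^x=\prod_{i=1}^n p_i^{x_i}(1-p_i)^{1-x_i},\qquad
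Z(p)=\sum_x w(x)p^x,\qquad \pi_p(x)=\frac{w(x)p^x}{Z(p)}.
\]
\end{definition}

Suppose there are $n$ coins, and coin $i$ gives independent $\berndist(p_i)$
flips. Call one flip of every coin a \emph{proposal}. Acceptance/rejection (AR)
turns proposals into a draw from $\pi_p$.

\begin{pseudocode}{AR$(w)$}
\gk & Draw a proposal $X$ \\
\gk & With probability $w(X)$, return $X$ \\
\gk & Else return $\textbf{AR}(w)$ \\
\end{pseudocode}

This takes $1/Z(p)$ proposals on average, which is usually exponential in $n$.
For instance, let $w$ be the indicator that $x_{2j-1}\ne x_{2j}$ for all $j$.
With fair coins \textbf{AR} needs $2^{n/2}$ proposals. By keeping the pairs that
already differ and flipping only the others again, we get by with $O(\log n)$.

Much of perfect simulation consists of finding less obvious ways to keep part of
a rejected proposal. This is the idea behind sink popping~\cite{cpp}, the
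Randomness Recycler~\cite{fh}, and Partial Rejection Sampling~\cite{gjl}.
Huber~\cite{huber2019} gave a common test for the correctness of such methods,
the Fundamental Theorem of Perfect Simulation (FTPS). It says that a recursive
algorithm is exact provided that it halts with probability 1 and is
\emph{locally correct}, meaning that it would be exact if its recursive calls
were answered by exact draws.

The FTPS says nothing about what there is to gain. Suppose $w$ is the indicator
that all $n$ bits agree. No local repair suggests itself, and with fair coins
\textbf{AR} needs $2^{n-1}$ proposals. Is that necessary? Given an arbitrary $w$,
how well does the best recycling method do? To make the question precise we keep
one feature of AR, sink popping and Partial Rejection Sampling: they flip the
coins, but never look at the numbers $p_i$.

\begin{definition}
A \emph{recycler} for $w$ on a set $\mathcal P\subseteq(0,1)^n$ is an algorithm
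that knows $w$, has its own source of randomness, may flip the coins in any
adaptive order, and for every $p\in\mathcal P$ halts with probability 1 and
returns a draw from $\pi_p$. Let $N_i$ be the number of times it flips coin $i$.
Its \emph{cost} is $R=\max_i N_i$, the number of proposals needed to supply those
flips.
\end{definition}

The best cost turns out to be governed by correlations under the target, and not
by the acceptance probability.

\begin{definition}
The \emph{susceptibility} $\chi(p)$ is the largest eigenvalue of the covariance
matrix of $X\sim\pi_p$. For $p\in[\eta,1-\eta]^n$, let $\chi_\eta(p)$ be the
maximum of $\chi(p')$ over all $p'$ with $\max_i|p'_i-p_i|\le\eta/4$.
\end{definition}

Note that $\chi(p)\le n/4$. A bound on $\chi$ that does not grow with $n$ is a
form of the \emph{spectral independence} used to analyze Markov
chains~\cite{alo}.

\begin{theorem}[Recycling Theorem]\label{THM:main}
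For each $\eta\in(0,1/4]$ there is a constant $C$ such that the following hold
for every $n$ and every $w$.
\begin{enumerate}
\item Every recycler for $w$ on a neighborhood of $p$ has
      $\mean_p[R]\ge 4\chi(p)$.
\item There is a recycler for $w$ on $[\eta,1-\eta]^n$ such that, at every $p$ in
      this set,
      \[
      \mean_p[R]\le C\,(1+\chi_\eta(p))\log n .
      \]
\end{enumerate}
\end{theorem}

Nothing is assumed about $w$. It need not come from a graph, be monotone, or have
a connected support. Taken together, the two parts say that if \emph{any}
recycler on $(0,1)^n$ has expected cost at most $r$ at all biases within $\eta/4$
of $p$, then the recycler of part 2 has expected cost $O((1+r)\log n)$ at $p$.

The proof uses a simpler algorithm, which needs no promise about the biases.

\begin{theorem}\label{THM:linear}
Let $H(p)=\sum_i 1/(p_i(1-p_i))$. For every $w$ there is a recycler on $(0,1)^n$
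with $\mean_p[R]\le 15H(p)$. Apart from elementary operations, it makes
$O(\log H(p))$ expected draws from distributions $\pi_v$ with known rational
$v\in[0,1]^n$.
\end{theorem}

So with fair coins, $60n$ proposals are enough for every constraint. The next
result shows that the form of these bounds cannot be improved.

\begin{theorem}\label{THM:sharp}
There is a constant $c>0$ such that, for large $n$, the following hold for every
recycler on $[1/4,3/4]^n$.
\begin{enumerate}
\item If $w$ is the indicator that all bits agree, then $\mean_p[R]\ge n$ for
      fair coins.
\item If $w(x)\propto 2^{x_1+\cdots+x_n}$, then $\chi\le1/4$ everywhere, but
      $\mean_p[R]\ge c\log n$ for some $p\in[1/4,3/4]^n$.
\item If $w(x)\propto 1+(2^n/n)\ind(x_1=\cdots=x_n=1)$, then for fair coins
      $\chi(p)\le1/2$, but $\mean_p[R]\ge cn/\log^2 n$.
\end{enumerate}
\end{theorem}

The Recycling Theorem has three uses.
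\begin{enumerate}
\item It gives unconditional limits on a whole family of protocols. For the
      critical Ising model on a square grid with $n$ sites, every recycler needs
      order $n^{7/8}$ proposals, and this is attained up to a logarithm.
\item It gives recyclers without the need to discover a popping rule, for example
      for the bases of every matroid.
\item It turns a covariance bound, the usual input to a proof of rapid mixing,
      into an exact algorithm that needs no monotonicity or bounding chain.
\end{enumerate}

A recycler is a Bernoulli factory with many input coins. Bernoulli
races~\cite{dhkn,nps} show that recyclers exist, at the cost of AR. Morina et
al.~\cite{mlnw} use Coupling from the Past (CFTP)~\cite{pw} to simulate rational
functions of a die, and \cite{powering} uses blocks of samples as CFTP updates in
order to draw from a power of an unknown distribution. Paes Leme and
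Niazadeh~\cite{pln} obtain polynomially many flips for the different task of
drawing a vertex of a polytope with prescribed marginals. We know of no earlier
result that determines the cost for general $w$.

Several ingredients are borrowed. Part 1 of Theorem~\ref{THM:main} is a
sequential Cram\'er--Rao bound, of the kind applied to one coin by
Mendo~\cite{mendo}. The update behind Theorem~\ref{THM:linear} is a product form
of the conditional resampling step of particle MCMC~\cite{adh}. The passage from
covariance bounds to entropy bounds is the entropic stability of Chen and
Eldan~\cite{ce}, and we differentiate a norm in its exponent as Gross~\cite{gross}
did. G\"obel, Liu, Manurangsi and Pappik~\cite{glmp} make a rapidly mixing chain
exact by a rarely used correction when the target is known. The main new steps
are a hypercontractive inequality for chains built from arbitrary unbiased
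estimates of the biases, and a correction that is cheap although the target is
unknown.

Section~\ref{SEC:lower} proves the lower bounds and Section~\ref{SEC:upper} the
upper bounds. Section~\ref{SEC:examples} works out examples, and
Section~\ref{SEC:models} discusses what our measure of cost leaves out. A
Bernoulli factory needed in the proof is built in the appendix.

\section{Proof of the lower bounds}\label{SEC:lower}

Write $\KL$ for relative entropy, and $\kl(a,b)$ for the relative entropy of
$\berndist(a)$ with respect to $\berndist(b)$.

\begin{lemma}\label{LEM:kl}
If a recycler is exact at both $p$ and $p'$, and $\mean_p[R]<\infty$, then
\[
\KL(\pi_p\,\|\,\pi_{p'})\le\sum_i\mean_p[N_i]\,\kl(p_i,p_i').
\]
\end{lemma}

\begin{proof}
Consider the transcript consisting of the algorithm's own randomness and the
flips it made. Its log likelihood ratio is a sum with one bounded term for each
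flip. Given the past, a flip of coin $i$ contributes $\kl(p_i,p_i')$ in
expectation. By Wald's identity the right hand side is the relative entropy
between the two laws of the transcript. The output is a function of the
transcript, and applying a function cannot increase relative entropy.
\end{proof}

We will often use the fact that $\pi_p$ is an exponential family. Adding
$\theta_i$ to $\log(p_i/(1-p_i))$ for each $i$ multiplies $\pi_p(x)$ by
$e^{\theta\cdot x}$, up to normalization.

\begin{proof}[Proof of Theorem~\ref{THM:main}, part 1]
We may assume $\mean_p[R]<\infty$. Let $a$ be a unit vector, and obtain $p'$ from
$p$ using $\theta=\tau a$. As $\tau\to0$, the two sides of Lemma~\ref{LEM:kl},
divided by $\tau^2/2$, converge to the two sides of
\[
\var_{\pi_p}(a\cdot X)\le\sum_i\mean_p[N_i]\,p_i(1-p_i)a_i^2 .
\]
The right hand side is at most $\mean_p[R]/4$. Now maximize over $a$.
\end{proof}

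\begin{proof}[Proof of Theorem~\ref{THM:sharp}]
In part 1 every entry of the covariance matrix is $1/4$, so $\chi=n/4$.

In part 2, $\pi_p$ is a product distribution with marginals $g(p_i)$, where
$g(u)=2-2/(1+u)$. Hence $\chi\le1/4$. Let $d=\lfloor\log n/\log22\rfloor$, and put
$u_j=1/4+j/(2d)$ for $j=0,\ldots,d$. Let $\nu_1$ give mass $2^{1-d}\binom dj$ to
$u_j$ for each even $j$, and let $\nu_0$ do the same for each odd $j$. These two
distributions integrate polynomials of degree less than $d$ identically. On the
other hand,
\[
\gamma:=\int g\,d\nu_0-\int g\,d\nu_1
=2^{2-d}\sum_{j=0}^d\frac{(-1)^j\binom dj}{1+u_j}
=\frac{2^{2-d}\,d!\,(2d)^{-d}}{\prod_j(1+u_j)}\ge(8e)^{-d}\ge\frac1n .
\]
Let $Y$ be the output. The function $p\mapsto\prob_p(R<d,\,Y=y)$ is a polynomial
of degree less than $d$ in each $p_i$, and it is at most $\pi_p(y)$. Its integral
against $\nu_0\times\cdots\times\nu_0$ therefore equals its integral against
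$\nu_{y_1}\times\cdots\times\nu_{y_n}$. Summing over $y$ gives
\[
\int\prob_p(R<d)\,d\nu_0^{\,n}
\le\Big(\int g\,d\nu_1+\int(1-g)\,d\nu_0\Big)^n=(1-\gamma)^n\le e^{-1}.
\]
So some $p$ has $\prob_p(R\ge d)\ge1/2$.

In part 3 with fair coins, $\pi_p$ is a mixture of the uniform distribution and a
point mass of weight $1/(n+1)$ at $(1,\ldots,1)$. Hence
$\chi(p)\le1/4+n/(4(n+1))\le1/2$. Take $p_i'=1/2+(\log n)/n$ for all $i$. Then
$(2p_i')^n/n\to\infty$, so the probability of $(1,\ldots,1)$ tends to 1 under
$\pi_{p'}$, while it tends to 0 under $\pi_p$. Thus
$\KL(\pi_p\,\|\,\pi_{p'})\ge1$ for large $n$. Since
$\sum_i\kl(p_i,p'_i)=O((\log^2n)/n)$, Lemma~\ref{LEM:kl} gives the result.
\end{proof}

\section{Proof of the upper bounds}\label{SEC:upper}

We first prove Theorem~\ref{THM:linear}. We then build a Markov chain that mixes
in $O(\log n)$ steps, run it from the coins, and remove its remaining error.

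\subsection{Coupling from the Past}

Given numbers $a_i(0),a_i(1)\ge0$, let $\pi[a]$ be the distribution proportional
to $w(y)\prod_ia_i(y_i)$. This is $\pi_v$ for $v_i=a_i(1)/(a_i(0)+a_i(1))$. The
idea is to pool the bits of the current state with $N$ fresh proposals, and then
to assemble a new state from the pool. Usually the new state can be chosen
without knowing the old one.

\begin{pseudocode}{Recycle$(N)$}
\gk & Draw $N$ proposals, and let $s_i(b)$ count the times coin $i$ shows $b$ \\
\gk & Draw $Y$ from $\pi[s+1]$, where 1 is added to every count \\
\gk & Draw $U$ uniformly from $[0,1]$ \\
\gk & If $U<\prod_i s_i(Y_i)/(s_i(Y_i)+1)$, return $Y$ \\
\gk & $X\leftarrow\textbf{Recycle}(2N)$ \\
\gk & Let $t_i(b)=s_i(b)+\ind(X_i=b)$ \\
\gk & If $U<\prod_i t_i(Y_i)/(s_i(Y_i)+1)$, return $Y$ \\
\gk & Else return a fresh draw from $\pi[t]$ \\
\end{pseudocode}

\begin{proof}[Proof of Theorem~\ref{THM:linear}]
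We use $\textbf{Recycle}(1)$ and apply the FTPS. For local correctness, suppose
$X\sim\pi_p$ is independent of $(s,Y,U)$. Since $s\le t$, any $Y$ returned at
line 4 would also have been returned at line 7, so we may ignore line 4. Since
$t\le s+1$, line 7 is a valid AR step for $\pi[t]$. (This distribution is defined
because it gives $X$ positive weight.) So given $s$ and $X$, the output has law
$\pi[t]$. Next,
\[
\prob(X=x,\,t)=\frac{w(x)}{Z(p)}\prod_i\binom{N+1}{t_i(1)}
p_i^{t_i(1)}(1-p_i)^{t_i(0)}\,\frac{t_i(x_i)}{N+1}.
\]
Hence $\pi[t]$ is also the conditional law of $X$ given $t$. The output therefore
has the same law as $X$.

If $S$ is binomial with parameters $N$ and $u$, then
$\mean[1/(S+1)]\le1/((N+1)u)$. So the chance of getting past line 4 is at most
\[
\sum_i\mean\left[\frac1{s_i(0)+1}+\frac1{s_i(1)+1}\right]\le\frac{H(p)}N ,
\]
independently at each level of recursion. Let $2^k$ be the least power of 2 that
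is at least $H(p)$. For $j\ge1$, the call with $N=2^{k+j}$ is made with
probability at most $2^{-j(j-1)/2}$. Hence the algorithm halts with probability 1,
uses $k+O(1)$ levels on average, and has
\[
\mean_p[R]\le2^k\Big(2+\sum_{j\ge1}2^{j-j(j-1)/2}\Big)\le 7.5\cdot2^k\le15H(p).
\]
Each level makes at most two draws with known biases.
\end{proof}

\subsection{A Markov chain built from unbiased estimates}\label{SEC:chain}

From here on $\eta$ is fixed and $\rho=\eta/16$. The letter $C$ and the constants
in $O(\cdot)$ depend only on $\eta$, and may change from line to line.

Fix a center $c\in[\eta/2-\rho,\,1-\eta/2+\rho]^n$, and let
\[
B_k=\{v:\max_i|v_i-c_i|\le k\rho\},\qquad m=1+\max_{v\in B_3}\chi(v).
\]
Note that $B_3\subseteq[\eta/4,1-\eta/4]^n$.

Let $Q$ be the law of a random vector $V$ that has independent coordinates and
takes finitely many values, all in $B_2$. Let $\bar p$ be its mean, and suppose
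each coordinate has variance at most $\sigma^2$. Write $\pi=\pi_{\bar p}$. Since
$\mean_Q[V^x]=\bar p^{\,x}$, the formula
\begin{equation}\label{EQ:joint}
P(x,v)=\frac{w(x)\,v^x\,Q(v)}{Z(\bar p)}
\end{equation}
defines a joint distribution whose first marginal is $\pi$. Given $x$, the
coordinates of $v$ are independent, with laws proportional to
$v_i^{x_i}(1-v_i)^{1-x_i}Q_i(v_i)$. Given $v$, the law of $x$ is $\pi_v$.

Let $K$ be the Markov kernel on $\Omega$ that draws $v$ given $x$, and then a new
$x$ given $v$. It is reversible with respect to $\pi$. To run it one needs draws
from $Q$, but not the value of $\bar p$. We show that it mixes in $O(\log n)$
steps once $\sigma^2$ is a small multiple of $1/m$.

\begin{lemma}\label{LEM:entropy}
Let $v\in B_2$, let $\nu$ be a distribution on $\Omega$, and let
$d=\mean_\nu[X]-\mean_{\pi_v}[X]$. Then
$\|d\|_2^2\le(2m/\rho)\KL(\nu\,\|\,\pi_v)$.
\end{lemma}

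\begin{proof}
Let $\psi(\theta)=\log\mean_{\pi_v}[\exp(\theta\cdot(X-\mean_{\pi_v}[X]))]$. The
Hessian of $\psi$ at $\theta$ is the covariance matrix of $\pi_v$ tilted by
$\theta$. If all $|\theta_i|\le\rho$, this tilt moves each bias by at most
$\rho/4$, so it stays in $B_3$. For such $\theta$ we get
$\psi(\theta)\le m\|\theta\|_2^2/2$. Since $|d_i|\le1\le m$, we may take
$\theta=(\rho/m)d$. The variational formula for relative entropy gives
\[
\KL(\nu\,\|\,\pi_v)\ge\theta\cdot d-\psi(\theta)
\ge\frac{\rho-\rho^2/2}{m}\|d\|_2^2\ge\frac{\rho}{2m}\|d\|_2^2 . \qedhere
\]
\end{proof}

Let $\|\cdot\|_\beta$ be the norm in $L^\beta(\pi)$. The next lemma is the main
step in the proof.

\begin{lemma}\label{LEM:hyper}
There is a constant $A=A(\eta)$ such that, if $\sigma^2\le1/(2Am)$, then
\[
\|Kf\|_\beta\le\|f\|_{(1+\beta)/2}
\]
for all $\beta\in(1,2]$ and all $f\ge0$.
\end{lemma}

\begin{proof}
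By continuity we may assume $f>0$. For $\alpha\in[1,\beta]$ and $v\in B_2$, define
\[
\Phi(\alpha,v)=Z(v)\,\big(\mean_{\pi_v}[f^\alpha]\big)^{\beta/\alpha}.
\]
The second marginal of \eqref{EQ:joint} is $Z(v)Q(v)/Z(\bar p)$. So Jensen's
inequality and the definition of $\Phi$ give
\begin{equation}\label{EQ:ends}
\|Kf\|_\beta^\beta\le\frac{\mean_Q[\Phi(1,V)]}{Z(\bar p)},\qquad
\|f\|_\alpha^\beta=\frac{\Phi(\alpha,\bar p)}{Z(\bar p)}.
\end{equation}
We will interpolate between these two expressions.

Put $r=\beta/\alpha\in[1,2]$ and $G(v)=\sum_xf(x)^\alpha w(x)v^x$, so that
$\Phi=G^rZ^{1-r}$. Write $\partial_i$ for the derivative in $v_i$. Both $G$ and
$Z$ are affine in $v_i$, and so
\begin{equation}\label{EQ:second}
\partial_i^2\Phi=r(r-1)\,\Phi\left(\frac{\partial_iG}G-\frac{\partial_iZ}Z\right)^2
=r(r-1)\,G^{r-2}Z^{-1-r}\,(Z\,\partial_iG-G\,\partial_iZ)^2 .
\end{equation}
This has two consequences.

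First, let $\nu$ be the distribution proportional to $f^\alpha\pi_v$, and let $d$
be as in Lemma~\ref{LEM:entropy}. Direct differentiation gives
\[
\frac{\partial_iG}G-\frac{\partial_iZ}Z=\frac{d_i}{v_i(1-v_i)},\qquad
\partial_\alpha\Phi=\frac{\beta}{\alpha^2}\,\Phi\,\KL(\nu\,\|\,\pi_v).
\]
Now $v_i(1-v_i)\ge\eta/8$ and $r(r-1)\alpha^2/\beta=\beta-\alpha$. So with
$A_0=(8/\eta)^2(2/\rho)$, Lemma~\ref{LEM:entropy} yields
\begin{equation}\label{EQ:laplace}
\sum_i\partial_i^2\Phi\le A_0\,m\,(\beta-\alpha)\,\partial_\alpha\Phi .
\end{equation}

Second, $Z\,\partial_iG-G\,\partial_iZ$ does not depend on $v_i$. Also $G$ and $Z$
are nonnegative combinations of $v_i$ and $1-v_i$, so each changes by a factor of
at most $4/\eta$ as $v_i$ ranges over $[\eta/4,1-\eta/4]$. By \eqref{EQ:second},
changing $v_i$ alone changes the nonnegative quantity $\partial_i^2\Phi$ by a
factor of at most $\kappa=(4/\eta)^3$.

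Let $\xi=V-\bar p$ and $V_\tau=\bar p+\tau\xi\in B_2$ for $\tau\in[0,1]$. Fix
$\alpha$ and $i$, and condition on all $\xi_j$ with $j\ne i$. Let $g(z)$ be
$\Phi(\alpha,V_\tau)$ with its $i$th coordinate replaced by $\bar p_i+z$. Since
$\xi_i$ has mean zero and is independent of the other coordinates,
\[
\mean[\xi_i\,g'(\tau\xi_i)]=\mean[\xi_i\,(g'(\tau\xi_i)-g'(0))]
\le\sigma^2\sup g''\le\kappa\sigma^2\,\mean[g''(\tau\xi_i)].
\]
Sum over $i$ and use \eqref{EQ:laplace}. With $A=\kappa A_0$ we obtain
\[
\frac{\partial}{\partial\tau}\mean_Q[\Phi(\alpha,V_\tau)]
\le Am\sigma^2(\beta-\alpha)\,\mean_Q[\partial_\alpha\Phi(\alpha,V_\tau)]
\le\frac{\beta-\alpha}2\,\mean_Q[\partial_\alpha\Phi(\alpha,V_\tau)].
\]

Finally, let $\alpha(\tau)=\beta-(\beta-1)e^{(\tau-1)/2}$. Then
$\alpha'=-(\beta-\alpha)/2$, so $\mean_Q[\Phi(\alpha(\tau),V_\tau)]$ is
nonincreasing in $\tau$. Since $\alpha(1)=1$, \eqref{EQ:ends} gives
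$\|Kf\|_\beta\le\|f\|_{\alpha(0)}$. The lemma follows because
$\alpha(0)\le(1+\beta)/2$.
\end{proof}

\begin{lemma}\label{LEM:mix}
Suppose $\sigma^2\le1/(2Am)$ and $\delta\in(0,1/2]$. There is an integer
$T=O(\log(n/\delta))$, depending only on $n$, $\delta$ and $\eta$, such that
$|K^T(x,y)/\pi(y)-1|\le\delta/4$ for all $x,y\in\Omega$.
\end{lemma}

\begin{proof}
Let $f_x(y)=K(x,y)/\pi(y)$. Then
\[
f_x(y)=\mean_Q\left[\frac{V^x}{\bar p^{\,x}}\cdot\frac{V^y}{\bar p^{\,y}}
\cdot\frac{Z(\bar p)}{Z(V)}\right]\le(4/\eta)^{3n}.
\]
As $f_x$ has mean 1 under $\pi$, this gives $\|f_x\|_\alpha\le e^{Cn(\alpha-1)}$
for $\alpha\ge1$. Applying Lemma~\ref{LEM:hyper} $k$ times,
\[
\|K^kf_x\|_2\le\|f_x\|_{1+2^{-k}}\le\exp(Cn2^{-k}).
\]
By reversibility,
$K^{2k+2}(x,y)/\pi(y)-1=\mean_\pi[(K^kf_x-1)(K^kf_y-1)]$. By the Cauchy--Schwarz
inequality this is at most $\exp(2Cn2^{-k})-1$ in absolute value. Take
$k=O(\log(n/\delta))$ large enough and $T=2k+2$.
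\end{proof}

\subsection{Running the chain with Bernoulli factories}

The chain needs unbiased estimates of the biases that never leave a small box. A
sample mean will not do, but a Bernoulli factory supplies them. We use the
following theorem of Nacu and Peres~\cite{np}.

\begin{lemma}[Nacu and Peres]\label{LEM:np}
Let $I\subset(0,1)$ be a closed interval and let $g:I\to(0,1)$ be real analytic.
There is an algorithm that, for every $u\in I$, turns flips of a $\berndist(u)$
coin into a $\berndist(g(u))$ draw, and whose number of flips $F$ has an
exponential tail.
\end{lemma}

The tail bound may be taken uniform over $I$. Indeed, $\{F>k\}$ is determined by
$k$ flips, so an exponential bound at $u$ gives one in a neighborhood of $u$, and
$I$ is compact. We only need affine functions $g$.

Fix $\delta\in(0,1/2]$, let $T$ be as in Lemma~\ref{LEM:mix}, and put
\[
\ell=\log(n/\delta),\qquad\gamma=\gamma_0(\delta/n)^3,
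\]
where $\gamma_0>0$ is a small constant depending on $\eta$. Let $\mathcal G$ be
the set of multiples of $\rho$ in $[\eta/2-\rho,\,1-\eta/2+\rho]$. For each
$c_i\in\mathcal G$, take the factory of Lemma~\ref{LEM:np} for
$g(u)=(u-c_i+2\rho)/(4\rho)$ on $[c_i-\rho,c_i+\rho]$. Choose an integer
$J=O(\ell)$ so large that each of the following is at most $\gamma$:
\begin{itemize}
\item the chance that the mean of $J$ flips of a coin is more than $\rho/2$ from
      its bias,
\item the chance that one of these finitely many factories needs more than $J$
      flips, when the bias lies in its interval,
\item the number $(4/\eta)(1-\eta/4)^{J-1}$.
\end{itemize}

To \emph{draw $V_i$} will mean the following. Run the factory for $c_i$ on coin
$i$ a total of $N$ times, stopping any run that has not finished after $J$ flips
and counting it as 0. Then set
\[
V_i=c_i-2\rho+4\rho\cdot(\text{fraction of the $N$ runs that gave 1}).
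\]
Whatever $p_i$ is, $|V_i-c_i|\le2\rho$ and $\var(V_i)\le1/N$.

\begin{pseudocode}{Approx$(\delta)$}
\gk & Draw $J$ proposals, and let $c_i$ be the point of $\mathcal G$ nearest to
      the observed mean of coin $i$ \\
\gk & Find $m$ for the center $c$, and let $N=\lceil2Am\rceil$ \\
\gk & Let $X$ be a fixed element of $\Omega$ \\
\gk & Repeat $T$ times \\
\gk & \quad For each $i$, draw $V_i$ and accept it with probability
      $V_i^{X_i}(1-V_i)^{1-X_i}$. Try again after a rejection, but always
      accept the $J$th attempt \\
\gk & \quad Draw $X$ from $\pi_V$ \\
\gk & Return $X$ \\
\end{pseudocode}

\begin{lemma}\label{LEM:approx}
Let $\mu_p$ be the law of the output of $\textbf{Approx}(\delta)$, which is
supported on $\Omega$.
\begin{enumerate}
\item The cost is never more than $Cn\ell^3$.
\item For $p\in[\eta/2,1-\eta/2]^n$ and $y\in\Omega$, we have
      $|\mu_p(y)/\pi_p(y)-1|\le\delta$.
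\item For $p\in[\eta,1-\eta]^n$, the expected cost is at most
      $C(1+\chi_\eta(p))\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each coin is flipped at most $J+TJ^2N$ times, and $N=O(n)$. This proves part 1.

For part 2, call $i$ \emph{good} if $|c_i-p_i|\le\rho$ and \emph{bad} otherwise.
The coordinates are bad independently, each with probability at most $\gamma$.
Condition on $c$. Let $Q$ be the law of $V$ when each $V_i$ is drawn once, and let
$\bar p$ be its mean. If $i$ is good then $|\bar p_i-p_i|\le\gamma$.

Without the limit of $J$ attempts, lines 5 and 6 would be exactly one step of the
kernel $K$ of Section~\ref{SEC:chain}. With the limit, the law of $V_i$ is a
mixture of the intended law and $Q_i$, in which $Q_i$ has weight at most
$(1-\eta/4)^{J-1}$. Since $Q_i$ is at most $4/\eta$ times the intended law, the
mixture is pointwise within a factor $1\pm\gamma$ of that law. This happens $nT$
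times. By Lemma~\ref{LEM:mix}, whatever $c$ is,
\[
(1-\delta/4)(1-\gamma)^{nT}\le\frac{\mu_p(y\mid c)}{\pi_{\bar p}(y)}
\le(1+\delta/4)(1+\gamma)^{nT}.
\]

Now compare $\pi_{\bar p}$ with $\pi_p$. Changing one bias from $p_i$ to
$\bar p_i$ changes each of $p^y$ and $Z(p)$ by a factor of at most $e^{C\gamma}$ if
$i$ is good, and at most $4/\eta$ if $i$ is bad. So if there are $b$ bad
coordinates, $\pi_{\bar p}(y)/\pi_p(y)$ and its reciprocal are at most
$e^{Cn\gamma}(4/\eta)^{2b}$. We have
\[
\mean[(4/\eta)^{2b}]\le(1+16\gamma/\eta^2)^n,\qquad\prob(b=0)\ge1-n\gamma .
\]
Average over $c$, using the first bound for the upper estimate and the second for
the lower. This puts $\mu_p(y)/\pi_p(y)$ between $(1-\delta/4)e^{-CnT\gamma}$ and
$(1+\delta/4)e^{CnT\gamma}$. Since $nT\gamma\le C\gamma_0\delta$, part 2 holds once
$\gamma_0$ is small.

For part 3, the runs with a bad coordinate contribute at most
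$n\gamma\cdot Cn\ell^3=O(1)$ by part 1. So condition on a $c$ with no bad
coordinate. Every point of $B_3$ is then within $4\rho=\eta/4$ of $p$, and so
$N\le C(1+\chi_\eta(p))$.

Choose $a=a(\eta)>0$ so that one run of a factory has
$\mean[e^{aF}]\le1+\eta/8$. By Jensen's inequality, the number $W$ of flips in one
draw of $V_i$ has $\mean[e^{aW/N}]\le1+\eta/8$. An attempt in line 5 is sure to be
accepted if the uniform variable that decides it is below $\eta/4$. So the number
of attempts is at most a geometric variable with parameter $\eta/4$ that is
independent of the flips. Because $(1+\eta/8)(1-\eta/4)<1$, the number $W'$ of
flips of coin $i$ in one pass through line 5 has $\mean[e^{aW'/N}]\le C$, given
the past. Hence the number $N_i'$ of flips of coin $i$ after line 1 has
$\mean[e^{aN_i'/N}]\le C^T$. By Jensen's inequality again,
\[
\mean[\max_iN_i']\le\frac Na\log(nC^T)=O(N\ell).
\]
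Line 1 adds $J=O(\ell)$ proposals.
\end{proof}

\subsection{Removing the error by acceptance/rejection}

Put $\epsilon=n^{-16}$ and $\delta=\epsilon/6$, so that $\ell=O(\log n)$. Write
\begin{equation}\label{EQ:split}
\pi_p=(1-\epsilon)\mu_p+\epsilon\,r_p .
\end{equation}
By Lemma~\ref{LEM:approx}, $r_p$ is a probability distribution. We must draw from
it at an expected cost well below $1/\epsilon$. This is possible because
$r_p/\pi_p$ is a smooth function of $p$, so that the following lemma applies. Its
proof is in the appendix.

\begin{lemma}\label{LEM:smooth}
Let $f:[0,1]^n\to[-1/12,1/12]$ be four times continuously differentiable, with
all partial derivatives of orders 3 and 4 bounded by $L\ge1$. There is an
algorithm that, given coins with any biases $v\in[0,1]^n$, returns a
$\berndist(1/2+f(v))$ draw and flips each coin $O(n^2\sqrt L)$ times on average.
\end{lemma}

For $y\in\Omega$ let $h_y(p)=\mu_p(y)/\pi_p(y)$. Use the coordinates
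$v_i=(p_i-\eta/2)/(1-\eta)$, which map $[\eta/2,1-\eta/2]^n$ onto $[0,1]^n$, and
define
\[
f_y(v)=\frac{(1-\epsilon)(1-h_y(p))}{2\epsilon}.
\]
Then $|f_y|\le\delta/(2\epsilon)=1/12$, and by \eqref{EQ:split},
\begin{equation}\label{EQ:accept}
\frac12+f_y(v)=\frac{r_p(y)}{2\pi_p(y)}.
\end{equation}

\begin{lemma}\label{LEM:deriv}
The partial derivatives of $f_y$ of orders 3 and 4 are bounded by
$L=Cn^8\ell^{12}/\epsilon$.
\end{lemma}

\begin{proof}
\textbf{Approx} makes at most $Cn^2\ell^3$ flips in all. Summing over the possible
sequences of flips writes $\mu_p(y)$ as a nonnegative combination of monomials in
the $p_i$ and $1-p_i$ of at most that degree. Also
$1/\pi_p(y)=\sum_x(w(x)/w(y))\,p^x/p^y$. So $h_y$ is a nonnegative combination of
terms $\prod_ip_i^{a_i}(1-p_i)^{b_i}$ whose integer exponents satisfy
$\sum_i(|a_i|+|b_i|)\le D$, where $D=O(n^2\ell^3)$.

On $[\eta/2,1-\eta/2]^n$, a partial derivative of order $k\le4$ of such a term is
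in absolute value at most $(2(D+4)/\eta)^k$ times the term itself. Summing over
terms and using $h_y\le2$ bounds the derivatives of $h_y$ by $CD^4$. The change of
coordinates does not increase them.
\end{proof}

For $p\in[\eta,1-\eta]^n$, Lemma~\ref{LEM:np} turns coin $i$ into a
$\berndist(v_i)$ coin using $O(1)$ expected flips. So Lemma~\ref{LEM:smooth}
carries out line 2 of the next algorithm.

\begin{pseudocode}{Residual}
\gk & $Y\leftarrow\textbf{Recycle}(1)$ \\
\gk & Using fresh flips, draw $B$ as $\berndist(1/2+f_Y(v))$ \\
\gk & If $B=1$, return $Y$ \\
\gk & Else return \textbf{Residual} \\
\end{pseudocode}

The full algorithm is now short.

\begin{pseudocode}{Exact}
\gk & With probability $1-\epsilon$, return $\textbf{Approx}(\epsilon/6)$ \\
\gk & Else return \textbf{Residual} \\
\end{pseudocode}

\begin{proof}[Proof of Theorem~\ref{THM:main}, part 2]
By Theorem~\ref{THM:linear} and \eqref{EQ:accept}, line 3 of \textbf{Residual}
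returns $y$ with probability $r_p(y)/2$. So each level halts with probability
$1/2$, and the algorithm is locally correct for $r_p$. By the FTPS its output has
law $r_p$. Then \eqref{EQ:split} shows that the output of \textbf{Exact} has law
$\pi_p$.

\textbf{Residual} uses two levels on average. At each level, line 1 has expected
cost $O(n)$. We bound the cost of line 2 by its total number of flips over all
coins, which has expectation $O(n^3\sqrt L)=O(n^7\ell^6\epsilon^{-1/2})$. So this
branch adds $O(n^7\ell^6\epsilon^{1/2})=O(\ell^6/n)=O(1)$ to the expected cost of
\textbf{Exact}. The other branch adds $O((1+\chi_\eta(p))\log n)$ by
Lemma~\ref{LEM:approx}.
\end{proof}

\section{Examples}\label{SEC:examples}

To apply the Recycling Theorem one only has to bound a covariance matrix.

\subsection{The Ising model}

Let $w(x)\propto\exp(\sum_{i<j}J_{ij}\ind(x_i=x_j))$ with all $J_{ij}\ge0$. The
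biases play the role of an external field, and fair coins give zero field. Let
$\chi_0$ be the susceptibility for fair coins.

\begin{corollary}
For every ferromagnetic Ising model, the infimum over recyclers on
$[\eta,1-\eta]^n$ of the worst case expected cost lies between $4\chi_0$ and
$C\chi_0\log n$.
\end{corollary}

\begin{proof}
In any external field, each covariance is nonnegative by the FKG inequality. Ding,
Song and Sun~\cite{dss} proved that it is at most the corresponding covariance in
zero field. The largest eigenvalue of a nonnegative matrix is monotone in its
entries, so $\chi(p)\le\chi_0$ for all $p$. Since $\chi_0\ge1/4$,
Theorem~\ref{THM:main} gives both bounds.
\end{proof}

On a square grid with $n$ sites at the critical temperature, correlations in the
bulk decay like the distance to the power $-1/4$ (see~\cite{dhn}). So $\chi_0$ has
order $n^{7/8}$, which gives the claim made in the introduction. Bauerschmidt and
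Dagallier~\cite{bd} earlier used the inequality of~\cite{dss} to bound the
log-Sobolev constant of Glauber dynamics in terms of the susceptibility.

\subsection{Matroids}

\begin{corollary}
If $w$ is the indicator of the bases of a matroid on $n$ elements, then there is a
recycler on $[\eta,1-\eta]^n$ with expected cost $O(\log n)$.
\end{corollary}

\begin{proof}
Anari, Oveis Gharan and Vinzant~\cite{aov} proved that
$g(\lambda)=\sum_xw(x)\prod_i\lambda_i^{x_i}$ is log-concave on the positive
orthant. At $\lambda_i=p_i/(1-p_i)$,
\[
\lambda_i\lambda_j\,\partial_i\partial_j\log g
=\operatorname{Cov}_{\pi_p}(X_i,X_j)-\ind(i=j)\,\mean_{\pi_p}[X_i].
\]
This matrix is negative semidefinite, so $\chi(p)\le1$ for every $p$.
\end{proof}

\section{Models of Computation}\label{SEC:models}

We have charged for coin flips and nothing else. Real arithmetic, and draws from
distributions that the algorithm knows, are free. This makes the lower bounds
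strong, since they need no assumption from complexity theory. Some such convention
is also unavoidable in an upper bound for all $w$, since a draw from $\pi_p$ may be
a solution to an arbitrary satisfiability problem.

The two upper bounds differ in how much they rely on this convention.
\textbf{Recycle} runs in expected time polynomial in $n$ and $H(p)$ whenever there
is an expected polynomial time perfect sampler for known rational biases
(including 0 and 1). It is therefore an efficient reduction from unknown biases to
known ones.

\textbf{Approx} makes $O(\log n)$ calls to such a sampler, and needs the number
$m$. But \textbf{Residual} evaluates $f_y$ exactly, which can take exponential
time, and a probability of $n^{-16}$ is not small enough to offset that. We have
not shown that the cost in Theorem~\ref{THM:main} can be attained in expected
polynomial time, even given a sampler for known biases. We also do not know whether
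the factor $\log n$ is needed when one counts the average number of flips per coin
instead of the number of proposals.

\section{Appendix: A Bernoulli factory for smooth functions}

The construction combines Richardson extrapolation of Bernstein polynomials with
a random choice of level, as in Rhee and Glynn~\cite{rg}. Holtz, Nazarov and
Peres~\cite{hnp} gave sharp tail bounds for smooth functions of one coin. Here we
need explicit dependence on $n$ and $L$.

\begin{proof}[Proof of Lemma~\ref{LEM:smooth}]
Let $S_k\in[0,1]^n$ be the vector of means of the first $k$ flips of each coin. For
$k\le M$ put $A_{k,M}=\mean[f(S_k)\mid S_M]$. Given $S_M$, the coordinates of $kS_k$
are independent and hypergeometric. So $A_{k,M}$ can be computed from $S_M$ without
knowing $v$.

Let $M_0$ be an even integer, let $M_j=2^jM_0$, and define
\[
\Delta_0=2A_{M_0,M_0}-A_{M_0/2,M_0},\qquad
\Delta_j=2A_{M_j,M_j}-3A_{M_j/2,M_j}+A_{M_j/4,M_j}\quad(j\ge1).
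\]
Then $|\Delta_0|\le1/4$. With $b_k=\mean[f(S_k)]$, the sum
$\sum_{j=0}^k\mean[\Delta_j]$ telescopes to $2b_{M_k}-b_{M_k/2}$. This converges to
$f(v)$ by the law of large numbers.

Next we bound $\Delta_j$ for $j\ge1$. Write $M=M_j$, condition on $S_M=x$, and let
$\zeta=S_k-x$ for $k\in\{M/4,M/2\}$. The coordinates of $\zeta$ are independent with
mean zero, and the hypergeometric moment formulas give
\[
\mean[\zeta_i^2]=\left(\frac1k-\frac1M\right)\frac{M\,x_i(1-x_i)}{M-1},\qquad
\mean[\zeta_i^3]=\frac{x_i(1-x_i)(1-2x_i)(M-k)(M-2k)}{k^2(M-1)(M-2)}.
\]
Also $\mean[\zeta_i^4]=O(k^{-2})$, by Hoeffding's comparison with sampling with
replacement~\cite{hoeffding}. Expand $f$ about $x$ to third order. The linear and
mixed terms have mean zero, and the remainder is at most $L(\sum_i|\zeta_i|)^4/24$.
Hence
\[
A_{k,M}=f(x)+\left(\frac1k-\frac1M\right)\Lambda+O\!\left(\frac{n^4L}{M^2}\right),
\qquad\Lambda=\frac M{2(M-1)}\sum_ix_i(1-x_i)\,\partial_i^2f(x).
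\]
Since $A_{M,M}=f(x)$, the terms in $f(x)$ and in $\Lambda$ cancel in $\Delta_j$. So
$|\Delta_j|=O(n^4L/M_j^2)$ for every value of $x$. We can therefore choose
$M_0=O(n^2\sqrt L)$ such that $|\Delta_j|\le(3/4)4^{-j}$ for all $j\ge1$.

Let $a_0=1/2$ and $a_j=(3/2)4^{-j}$ for $j\ge1$. These sum to 1, and
$|\Delta_j|\le a_j/2$ for every $j$. The algorithm picks $j$ with probability $a_j$,
flips each coin $M_j$ times, and returns a $\berndist(1/2+\Delta_j/a_j)$ draw. The
chance of returning 1 is $1/2+\sum_j\mean[\Delta_j]=1/2+f(v)$. The expected number
of flips of each coin is $\sum_ja_jM_j=2M_0$.
\end{proof}

\end{document}
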